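# The Cost of Nearly Parallel Components in Semiparametric Mixtures of Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of linear regressions with a common, unspecified error density is identifiable when no two regression surfaces are parallel and the support of the predictors contains an open set. We determine how many observations are needed when the surfaces are nearly parallel. We assume at most $m$ components with slopes at least $\delta$ apart, bounded predictors and coefficients, mixing proportions bounded below, and a centered error density of bounded variance and total variation. The mixing distribution and the error density can then be estimated uniformly consistently if and only if $n\delta^{2m-2}\to\infty$. The minimax Wasserstein rate equals the rate for a known error density if and only if $n\delta^{4m-2}$ stays bounded away from zero. We also find the consistency threshold for each fixed pattern of slopes, and for models whose slopes span a range of order $\delta$ and whose intercepts form clusters of bounded size. For two lines and one predictor, we find the minimax rate for every $\delta$.

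## 1 Introduction

In a semiparametric mixture of regressions, each observation follows one of several linear relationships, the choice among them is unrecorded, and the errors have no prescribed parametric form. Given predictors $\mathbf X=\mathbf x\in\mathbb R^d$, the response has density

$$g_{\mathbf x}(y)=\sum_{j=1}^m\lambda_jf(y-a_j-\mathbf x^\top\mathbf b_j).\tag{1}$$

Hunter and Young (2011) show that the parameters are identifiable, once the location of $f$ is fixed, if the support of $\mathbf X$ contains an open set and the slopes $\mathbf b_j$ are distinct. They observe that parallel surfaces form a null set of parameters, and they leave open whether this exception matters in practice.

An example shows how far its influence extends. Let $X$ be uniform on $[-1,1]$, and take six lines with binomial mixing proportions and slopes $0.1$ apart. In one model, the intercepts alternate between $1$ and $-1$ and the errors are standard normal. In another, every intercept is zero and the errors are an equal mixture of $N(1,1)$ and $N(-1,1)$. Both models satisfy the identifiability condition. Yet with ten billion observations, every test between them has average error probability at least $0.45$.

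This article shows that such examples give the exact order of the worst case. Section 2 describes the model and earlier work. Section 3 finds the sample size at which consistent estimation becomes possible, and Section 4 finds the sample size at which ignorance of $f$ stops affecting the rate. Section 5 gives the estimator, and Section 6 returns to the example. Proofs are in the appendices.

## 2 The model and earlier work

Let $G$ be the distribution putting mass $\lambda_j$ at $\mathbf z_j=(a_j,\mathbf b_j)$. We observe $n$ independent copies of $(\mathbf X,Y)$. The law of $\mathbf X$ is fixed, and its support is bounded and contains an open set.

Fix $m\ge2$ and a constant $M$. For $0<\delta\le1$, let $\Theta(\delta)$ be the set of $\theta=(G,f)$ such that:

1. $G$ has at most $m$ atoms, with $\lambda_j\ge1/M$ and $|\mathbf z_j|\le M$.
2. $|\mathbf b_j-\mathbf b_k|\ge\delta$ whenever $j\ne k$.
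3. $f$ has mean zero, and its variance and total variation are at most $M$.

With $W$ denoting the first Wasserstein distance, the minimax risk over a class $\Theta$ is

$$R_n(\Theta)=\inf_{\hat G}\sup_{\theta\in\Theta}E_\theta W(\hat G,G).$$

Our upper bounds hold for every $M$. For the lower bounds, we assume throughout that $M$ is large enough in terms of $m$ and, in Theorem 2, the pattern $Z$. Constants, including those implicit in $\lesssim$ and $\asymp$, may depend on these quantities and on the law of $\mathbf X$, but not on $n$ or $\delta$.

Two lines of earlier work bear on this problem.

1. **Unknown errors at a fixed parameter.** Ma et al. (2018) extend Hunter and Young's identifiability result to component-specific errors and prove root-$n$ asymptotic normality under regularity conditions. Kitamura and Laage (2018) identify nonparametric regression functions under conditions that include non-parallelism. To our knowledge, the dependence of the sample size on the gap between slopes has not been determined.

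2. **Known errors with merging components.** For mixtures with a known kernel, Heinrich and Kahn (2018) establish the minimax rate $n^{-1/(4m-2)}$. Wu and Yang (2020) and Doss et al. (2023) develop the moment comparisons that we use. Batenkov et al. (2021) find the amplification factor $\delta^{-(2m-2)}$ for the locations of clustered point sources. The known-error benchmark in Theorem 4(a) is a version of these results.

When $f$ is known, merging slopes slow the estimation of $G$ but never prevent it. When $f$ is unknown, they can prevent it, because variation among the intercepts may be attributed to the errors.

## 3 Nearly parallel components and consistency

Two equally likely parallel lines with intercepts $\pm1$ cannot be distinguished from one line whose errors contain a random sign. Now replace each line by a bundle of slightly tilted lines. If the slope distributions in the two bundles share their first $k-1$ moments, moving the random sign into the errors changes (1) by only $O(\delta^k)$. With $m$ distinct slopes, one can achieve $k=m-1$. Our first theorem says that no other exchange between $G$ and $f$ is harder to detect.

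**Theorem 1** *For any sequence $\delta_n\in(0,1]$,*

$$R_n(\Theta(\delta_n))\to0\quad\Longleftrightarrow\quad n\delta_n^{2m-2}\to\infty.$$

*The same condition is necessary and sufficient for uniformly consistent estimation of $f$ in $L^1$. It remains necessary if there are exactly $m$ components, the slopes and proportions are known, and $f$ is symmetric and log-concave.*

With several predictors, the exponent depends on the geometry of the slopes. Fix a set $Z$ of $m$ points in $\mathbb R^d$, at least one unit apart. Let $\Theta_Z(\delta)$ be the subclass of $\Theta(\delta)$ in which the set of slopes is congruent to $\delta Z$. Let $\kappa(Z)$ be the least degree of a polynomial that is nonzero at exactly one point of $Z$. This number is familiar from the study of the Cayley–Bacharach property (Geramita et al., 1993).

**Theorem 2** *(A fixed pattern of slopes) $R_n(\Theta_Z(\delta_n))\to0$ if and only if $n\delta_n^{2\kappa(Z)}\to\infty$.*

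Collinear points have $\kappa=m-1$, and affinely independent points have $\kappa=1$. For generic $Z$, it is the least $k$ with $\binom{k+d}{d}\ge m$.

The construction behind Theorem 1 puts many lines in each bundle. To limit this, fix $1\le r\le m$. Let $\Theta_r(\delta)$ be the subclass of $\Theta(\delta)$ in which the slopes have diameter at most $M\delta$ and no interval of length $1/M$ contains the intercepts of more than $r$ components.

**Theorem 3** *(Bundles of bounded size) $R_n(\Theta_r(\delta_n))\to0$ if and only if $n\delta_n^{2\min(m-1,\,2r)}\to\infty$. Moreover, for $m\ge3$,*

$$R_n(\Theta_1(\delta))\asymp\min\{1,\ n^{-1/2}\delta^{-2}\}.$$

Thus, in the class with separated intercepts, two components need on the order of $\delta^{-2}$ observations, three need $\delta^{-4}$, and further components leave the exponent unchanged.

## 4 Comparison with a known error density

Let $R_n^0(\delta)$ be the minimax risk over $\Theta(\delta)$ when the estimator is told $f$.

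**Theorem 4** *For all $n\ge1$ and $0<\delta\le1$:*

*(a) $R_n^0(\delta)\asymp\min\{n^{-1/2}\delta^{-(2m-2)},\ n^{-1/(4m-2)}\}$.*

*(b) $R_n(\Theta(\delta))\lesssim n^{-1/2}\delta^{-(2m-2)}$.*

*(c) If $n\delta^{4m-2}\le1$, then $R_n(\Theta(\delta))\gtrsim\min\{1,\ (n\delta^2)^{-1/(4m-4)}\}$.*

Dividing (b) and (c) by (a) gives a second sharp threshold.

**Corollary 1** *The ratio $R_n(\Theta(\delta_n))/R_n^0(\delta_n)$ is bounded if and only if $\liminf n\delta_n^{4m-2}>0$.*

The sample size needed to match the known-error rate is therefore the square of the size at which consistency begins. For two lines, we can describe the whole transition.

**Theorem 5** *If $m=2$ and $d=1$, then*

$$R_n(\Theta(\delta))\asymp\begin{cases}1,&\delta\le n^{-1/2},\\(n\delta^2)^{-1/6},&n^{-1/2}\le\delta\le n^{-1/4},\\ n^{-1/2}\delta^{-5/3},&n^{-1/4}\le\delta\le n^{-3/14},\\(n\delta^2)^{-1/4},&n^{-3/14}\le\delta\le n^{-1/6},\\ n^{-1/2}\delta^{-2},&n^{-1/6}\le\delta\le1.\end{cases}$$

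## 5 A minimum-distance estimator

All the upper bounds are attained by matching characteristic functions, in the spirit of Beran and Millar (1994). Let $\Gamma$ be standard Gaussian measure on $\mathbb R^{1+d}$, and define

$$D(\theta,\theta')=|E_\theta Y-E_{\theta'}Y|+\int\left|E_\theta e^{i(sY+\mathbf u^\top\mathbf X)}-E_{\theta'}e^{i(sY+\mathbf u^\top\mathbf X)}\right|d\Gamma(s,\mathbf u).$$

Writing $\mathbb P_n$ for the sample average, put

$$D_n(\theta)=\left|\mathbb P_n\{Y-E_\theta(Y|\mathbf X)\}\right|+\int\left|\mathbb P_n\left[e^{i\mathbf u^\top\mathbf X}\{e^{isY}-E_\theta(e^{isY}|\mathbf X)\}\right]\right|d\Gamma.$$

Let $\hat\theta$ minimize $D_n$ to within $1/n$ over a countable dense subset of the class under consideration. This does not require knowledge of the law of $\mathbf X$.

**Lemma 1** *Uniformly over the class, $E_\theta D(\hat\theta,\theta)\lesssim n^{-1/2}$.*

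## 6 Numerical example

Let $X$ be uniform on $[-1,1]$ and put $N=m-1$. For $0\le j\le N$, take $\lambda_j=2^{-N}\binom Nj$ and $b_j=(j-N/2)/10$. We compare the two models of Section 1, with intercepts $(-1)^j$ and $0$, respectively.

By convexity, the $\chi^2$ divergence at $x$ is at most that between the normal mixture over the even-indexed slopes and the normal mixture over all slopes. The odd-indexed slopes give the same divergence. The moment generating functions of these mixing distributions differ by $\pm\sinh^N(tx/20)$.

The Taylor coefficients of $\sinh y$ are bounded by those of $ye^{y^2/6}$. Inequality (9) of Appendix B therefore gives, for $m\le6$,

$$\chi^2\le1.02\,\frac{N!}{20^{2N}(2N+1)}.$$

By Pinsker's inequality, every test has average error probability at least $0.45$ while $n\chi^2\le0.02$.

| Number of lines | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Sample size | 23 | 7,800 | $1.4\times10^6$ | $1.8\times10^8$ | $1.8\times10^{10}$ |

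Table 1: Sample sizes at which every test still has average error probability at least $0.45$.

## 7 Discussion

The parameters excluded by Hunter and Young's condition have measure zero, but their effect reaches slope gaps of order $n^{-1/(2m-2)}$ for consistency and $n^{-1/(4m-2)}$ for rates. Symmetry and log-concavity of the errors do not remove the first obstruction. These are worst-case statements, and Theorems 2 and 3 identify structure that makes the problem easier.

We have not determined the exact rate between the two thresholds for $m\ge3$, or whether Theorem 3 holds without the bound on the diameter of the slopes. Our estimator uses the value of $\delta$, and we make no claim about its computational cost.

## References

Batenkov, D., Goldman, G., and Yomdin, Y. (2021). Super-resolution of near-colliding point sources. *Information and Inference*, 10:515–572.

Beran, R. and Millar, P. W. (1994). Minimum distance estimation in random coefficient regression models. *Annals of Statistics*, 22:1976–1992.

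Doss, N., Wu, Y., Yang, P., and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 51:62–95.

Geramita, A. V., Kreuzer, M., and Robbiano, L. (1993). Cayley–Bacharach schemes and their canonical modules. *Transactions of the American Mathematical Society*, 339:163–189.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46:2844–2870.

Hunter, D. R. and Young, D. S. (2011). Semiparametric mixtures of regressions. Technical Report 11-02, Pennsylvania State University. Published in *Journal of Nonparametric Statistics*, 24:19–38 (2012).

Kitamura, Y. and Laage, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.

Ma, Y., Wang, S., Xu, L., and Yao, W. (2018). Semiparametric mixture regression with unspecified error distributions. arXiv:1811.01117.

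Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48:1981–2007.

## A Upper bounds

### A.1 Eliminating the error density

**Proof of Lemma 1:** It suffices to show that $E_\theta\sup_{\theta'}|D_n(\theta')-D(\theta',\theta)|\lesssim n^{-1/2}$. The empirical averages of $Y$, $\mathbf X$ and $e^{i(sY+\mathbf u^\top\mathbf X)}$ have standard deviation $O(n^{-1/2})$. The remaining error at $(s,\mathbf u)$ is at most

$$\sup_{|\mathbf v|\le|\mathbf u|+M|s|}\left|(\mathbb P_n-E)e^{i\mathbf v^\top\mathbf X}\right|.$$

Expanding in monomials of the bounded vector $\mathbf X$ bounds its expectation by $n^{-1/2}e^{C(|\mathbf u|+|s|)}$, which is $\Gamma$-integrable. ■

**Lemma 2** *Let $\|\cdot\|$ be a norm on the entire functions on $\mathbb C^k$ that is continuous under locally uniform convergence. Given $N$ and $K$, there is $C$ such that $\sup_{|\mathbf z|\le K}|F(\mathbf z)|\le C\|F\|$ for every linear combination $F$ of at most $N$ functions $e^{\boldsymbol\omega^\top\mathbf z}$ with $|\boldsymbol\omega|\le K$.*

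**Proof:** In one variable, $F$ solves a monic linear differential equation of order $N$ with constant coefficients in a fixed compact set. A solution with unit initial vector does not vanish identically on $[-1,1]$, and it depends continuously on that vector and on the coefficients. By compactness, its supremum on any fixed disc is at most a constant times its supremum on $[-1,1]$.

Apply this to each coordinate in turn. The functions $F$ with supremum one on $[-1,1]^k$ are then locally uniformly bounded. By Montel's theorem, their closure is compact. It excludes zero, so $\|F\|$ is bounded below on it. ■

Fix $\theta=(G,f)$ and $\theta'=(G',f')$, where primes mark the second parameter, and put $\eta=D(\theta,\theta')$. For a polynomial $P$ on $\mathbb R^d$, define

$$A(t,\mathbf u)=\int e^{ta+\mathbf u^\top\mathbf b}\,dG,\qquad A_P(t)=\int e^{ta}P(\mathbf b)\,dG.$$

Define $B$ and $B_P$ likewise from $G'$. Thus $A_1$ and $B_1$ are the moment generating functions of the intercepts. Let $\|P\|$ be the sum of the absolute values of the coefficients of $P$.

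**Lemma 3** *Uniformly on compact complex sets, and for $P$ of bounded degree,*

$$A(t,\mathbf u)B_1(t)-B(t,\mathbf u)A_1(t)=O(\eta),\tag{2}$$

$$A_PB_1-B_PA_1=O(\|P\|\eta).\tag{3}$$

*For affine $\ell$ with bounded coefficients,*

$$\int\ell(a,\mathbf b)P(\mathbf b)\,d(G-G')=O(\|P\|\eta).\tag{4}$$

*If $f=f'$, then also $A-B=O(\eta)$ on compact sets.*

**Proof:** Let $\phi$ and $\phi'$ be the characteristic functions of $f$ and $f'$, and put

$$F_s(\mathbf x)=\phi(s)A(is,is\mathbf x)-\phi'(s)B(is,is\mathbf x).$$

Since the support of $\mathbf X$ contains an open set, the Gaussian integral over $\mathbf u$ of $|E\{e^{i\mathbf u^\top\mathbf X}F(\mathbf X)\}|$ is a norm of the kind in Lemma 2. Hence, with $s_0=M^{-1/2}$,

$$\int_{-s_0}^{s_0}\sup_{|\mathbf x|\le1}|F_s(\mathbf x)|\,ds\lesssim\eta.$$

Let $H$ be the left side of (2). Then

$$\phi(s)H(is,is\mathbf x)=F_s(\mathbf x)B_1(is)-F_s(\mathbf 0)B(is,is\mathbf x).$$

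The variance bound gives $|\phi(s)|\ge1/2$ for $|s|\le s_0$, so $\int_{-s_0}^{s_0}\sup_{|\mathbf x|\le1}|H(is,is\mathbf x)|\,ds\lesssim\eta$. This integral is another admissible norm, and Lemma 2 gives (2). If $f=f'$, the same argument applies directly to $A-B$.

Differentiating (2) at $\mathbf u=\mathbf 0$ gives (3), by Cauchy's estimates. At $t=0$, (3) shows that the slope moments differ by $O(\eta)$. The first term of $D$ then shows that the mean intercepts do too. Differentiating (3) once at $t=0$ now gives (4). ■

### A.2 Sufficiency in Theorems 1–3

Let $k$ be $m-1$, $\kappa(Z)$ or $2r$, as appropriate. The case $m-1\le2r$ of Theorem 3 is covered by Theorem 1. By Lemma 1, Markov's inequality and boundedness of the loss, it suffices to prove that, along any sequence of values of $\delta$ and pairs in the class,

$$\eta/\delta^k\to0\quad\Longrightarrow\quad W(G,G')+\|f-f'\|_1\to0.\tag{5}$$

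The admissible densities form a compact subset of $L^1$, by the Kolmogorov–Riesz theorem. We may therefore assume that all atoms, weights and densities converge.

It is enough to show that the two limiting intercept distributions are translates. Indeed, their means agree by (4), so then $A_1=B_1$ in the limit, and (2) gives $G=G'$. Also $D=0$ in the limit, so $\phi(s)A_1(is)=\phi'(s)A_1(is)$ for all $s$. The zeros of $A_1$ are isolated, and hence $f=f'$.

**Theorems 1 and 2:** After relabeling, there is a polynomial $P$ with $\|P\|\lesssim\delta^{-k}$ that equals one at $\mathbf b_1$ and zero at the other slopes of $G$. For Theorem 2, rescale the polynomial defining $\kappa(Z)$. For Theorem 1, take

$$P(\mathbf b)=\prod_{j\ne1}\frac{(\mathbf b-\mathbf b_j)^\top(\mathbf b_1-\mathbf b_j)}{|\mathbf b_1-\mathbf b_j|^2}.$$

By (3), $\lambda_1e^{ta_1}B_1-B_PA_1\to0$ locally uniformly. Thus $B_P$ converges uniformly on every circle avoiding the zeros of $\lim A_1$. By the maximum principle, it converges locally uniformly to an entire function.

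Since $\lambda_1\ge1/M$, the ratio $\lim B_1/\lim A_1$ is entire. Exchanging $G$ and $G'$ shows that its reciprocal is entire as well. The two limits thus have the same zeros, with multiplicities. They are of exponential type and equal one at zero, so Hadamard's factorization theorem shows that their ratio is $e^{ct}$. The intercept distributions are therefore translates. ■

**Theorem 3:** Replace every slope of both models by $\mathbf c=(\mathbf b-\bar{\mathbf b})/\delta$, where $\bar{\mathbf b}$ is the mean slope of $G$. The new slopes are bounded, by (4) and the diameter condition. In these coordinates, the right side of (3) is $O(\eta\delta^{-\deg P})$.

Pass to a limit. Each limiting model has distinct slopes, positive weights, and at most $r$ atoms at each intercept. Furthermore, $A_PB_1=B_PA_1$ whenever $\deg P\le2r$.

Translate each model so that its smallest intercept is zero, which preserves this identity. Let $\mu_a$ and $\mu'_a$ be the unnormalized slope measures at intercept $a$, and put $h=\mu_0(1)/\mu'_0(1)$. Suppose that $A_1-hB_1$ is nonzero, and let $we^{\gamma t}$ be its term of lowest exponent. Then $\gamma>0$. Comparing lowest terms in

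$$(A_P-hB_P)B_1=B_P(A_1-hB_1)$$

gives $\mu_0(P)=h\mu'_0(P)$ and

$$\mu_\gamma(P)-h\mu'_\gamma(P)=w\frac{\mu'_0(P)}{\mu'_0(1)}=w\frac{\mu_0(P)}{\mu_0(1)}.\tag{6}$$

If $w>0$, let $P$ be the product of $|\mathbf c-\mathbf c_j|^2$ over the atoms of $\mu_\gamma$, an empty product being one. Its degree is at most $2r$. The left side of (6) is then nonpositive, while the right side is positive because the slopes are distinct. If $w<0$, the atoms of $\mu'_\gamma$ give the opposite contradiction. Hence $A_1=hB_1$, which proves (5).

For the rate when $r=1$, we show that $W(G,G')\lesssim\eta/\delta^2$. Otherwise there is a sequence with $\eta/\delta^2=o(W)$. By the preceding argument, the rescaled models have a common limit along a subsequence, with intercepts $a_1<a_2<\cdots$.

Match their atoms, and let $v\gtrsim W$ be the Euclidean distance between the vectors of weights and rescaled atoms. Along a further subsequence, $(A_P-B_P)/v$ tends to

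$$\dot A_P=\sum_j\lambda_je^{ta_j}\{\ell_j(t)P(\mathbf c_j)+\dot{\mathbf c}_j^\top\nabla P(\mathbf c_j)\},$$

where the affine functions $\ell_j$ and vectors $\dot{\mathbf c}_j$ are not all zero. Put $J_P=\dot A_P-\ell_1A_P$. By (3), $J_PA_1=A_PJ_1$ whenever $\deg P\le2$.

If $J_1\ne0$, let $w(t)e^{ta_j}$ be its term of lowest exponent, so that $j>1$. The coefficient of $e^{ta_j}$ in $J_P$ must be $P(\mathbf c_1)w(t)$. For $P=|\mathbf c-\mathbf c_j|^2$, however, that coefficient is zero, a contradiction.

Thus $J_1=0$, so all $\ell_j$ equal $\ell_1$. It follows that $J_P=0$, so all $\dot{\mathbf c}_j$ vanish. By (4), $\dot A_1=\ell_1A_1$ has a double zero at the origin. Hence $\ell_1=0$ as well, a contradiction. Lemma 1 completes the proof. ■

### A.3 Upper bounds in Theorems 4 and 5

**Theorem 4:** Put $\rho=\eta/\delta^{2m-2}$. We show that $W(G,G')\lesssim\rho$, which gives (b).

Let $L$ be the larger of the diameters of the two supports, and assume it is attained by $G$. The means differ by $O(\eta)$, so the claim holds if $L\le C_0\rho$. Suppose that $L>C_0\rho$, with $C_0$ a large constant.

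Choose a unit vector whose projections $\zeta_j$ and $\zeta'_k$ of the slopes are $c\delta$-separated within each model. A random direction works with positive probability when $c$ is small. Put $Q(\zeta)=\prod_k(\zeta-\zeta'_k)$.

Given $j$, choose $l$ with $|\mathbf z_j-\mathbf z_l|\ge L/2$. Apply (4) with

$$\ell(\mathbf z)=\frac{(\mathbf z-\mathbf z_l)^\top(\mathbf z_j-\mathbf z_l)}{|\mathbf z_j-\mathbf z_l|},\qquad P=Q(\zeta)\prod_{k\ne j,l}(\zeta-\zeta_k).$$

Only the atom $\mathbf z_j$ contributes, so $|Q(\zeta_j)|\lesssim\delta^m\rho/L$. All but the smallest factor of $Q(\zeta_j)$ have modulus at least $c\delta/2$. Each atom of $G$ therefore has its own partner in $G'$, which we label so that $|\zeta_j-\zeta'_j|\lesssim\delta\rho/L$.

Let $P_k$ be the Lagrange polynomial for $\zeta'_k$ among the projected slopes of $G'$. Then $\|P_k\|\lesssim\delta^{1-m}$, and the last two bounds give

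$$P_k(\zeta_j)=\mathbf 1\{j=k\}+O(\rho/L).$$

Equation (4) with $P=P_k$ and $\ell=1$ yields $\lambda'_k=\lambda_k+O(\rho/L)$. An atom of $G'$ with no partner would have weight $O(\rho/L)$, which is impossible for large $C_0$. Taking $\ell$ to be each coordinate of $\mathbf z-\mathbf z_k$ gives $|\mathbf z'_k-\mathbf z_k|\lesssim\rho$. Hence $W\lesssim\rho+L(\rho/L)$, as claimed.

If $f$ is known, Lemma 3 shows that all moments of degree at most $2m-1$ differ by $O(\eta)$. For distributions with at most $m$ atoms in a fixed bounded set, this implies $W\lesssim\eta^{1/(2m-1)}$ (Wu and Yang, 2020, on the line; Doss et al., 2023, in higher dimensions). Lemma 1 and Jensen's inequality complete the upper bound in (a). ■

**Theorem 5:** Under $G$, write $(a,b)=(\bar a,\bar b)+(\alpha,\beta)V$, where $\beta\ge0$ and $V$ is a standardized two-point variable. Its third cumulant $\sigma$ is bounded and smoothly determines its law, and its fourth cumulant is $\sigma^2-2$. For a single atom, put $\alpha=\beta=\sigma=0$.

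Let $\Delta$ denote differences between the models. Taking logarithms in (2) near the origin shows that the cumulants

$$\beta^2,\quad\sigma\beta^3,\quad\alpha\beta,\quad\sigma\alpha^2\beta,\quad(\sigma^2-2)\alpha^3\beta\tag{7}$$

each differ by $O(\eta)$. Assume $L=|\alpha|\ge|\alpha'|$. The first two cumulants give $|\Delta\beta|+\beta|\Delta\sigma|\lesssim\eta^{1/3}$, so

$$W\lesssim\eta^{1/3}+|\Delta\alpha|+L|\Delta\sigma|.$$

Put $\varepsilon=\eta/\delta$ and $\tau=\min(1,\eta/\delta^2)$. If $L\le C_0\varepsilon^{1/2}$, the last two terms are $O(\varepsilon^{1/2})$.

Otherwise $\beta\gtrsim\delta$, and for large $C_0$ the third cumulant in (7) forces $\alpha$ and $\alpha'$ to have the same sign. Dividing the last two by the third shows that $\sigma\alpha$ and $(\sigma^2-2)\alpha^2$ differ by $O(\varepsilon/L)$. So does $\alpha^2$, and therefore

$$|\Delta\alpha|\lesssim\varepsilon/L^2,\qquad L|\Delta\sigma|\lesssim\varepsilon^{1/2}+|\Delta\alpha|.$$

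The first and third cumulants in (7), together with $|\Delta\alpha|\le L$, also give $|\Delta\alpha|\lesssim\varepsilon+\tau L$. Since $\min(\varepsilon/L^2,\tau L)\le\varepsilon^{1/3}\tau^{2/3}$, in both cases

$$W\lesssim\eta^{1/3}+(\eta/\delta)^{1/2}+\min\{(\eta/\delta)^{1/3},\ \eta\delta^{-5/3}\}.\tag{8}$$

The right side is increasing and concave in $\eta$, so Lemma 1 lets us substitute $n^{-1/2}$ in the risk. This gives the three middle regimes. The first is trivial, and the last is Theorem 4(b). ■

## B Lower bounds

In this appendix, $\eta=n^{-1/2}$, $\xi$ is standard normal, and $S,S'$ are fair signs. Variables are independent unless stated otherwise. Scalar slopes multiply the first predictor $x_1$. We use Le Cam's method in the moment-matching form of Wu and Yang (2020).

**Lemma 4** *Suppose that, given $\mathbf X=\mathbf x$, the response is distributed as $\xi+U$ under $\theta$ and as $\xi+U'$ under $\theta'$. Suppose also that, uniformly in $\mathbf x$, we have $|U|,|U'|\le C$ and $|EU^k-EU'^k|\le C^k\eta$ for all $k\ge1$. Then, for any metric loss, the minimax risk over $\{\theta,\theta'\}$ is at least a constant times the distance between them.*

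**Proof:** Translate both variables so that $EU'=0$, which changes only $C$. By Jensen's inequality, the density of $\xi+U'$ is at least $e^{-\operatorname{Var}(U')/2}$ times the standard normal density. Expansion in Hermite polynomials then gives

$$\chi^2\le e^{\operatorname{Var}(U')/2}\sum_{k\ge1}\frac{(EU^k-EU'^k)^2}{k!}.\tag{9}$$

This is $O(1/n)$, so the Kullback–Leibler divergence $K$ between the two sample distributions is bounded. The two error probabilities of any test sum to at least $e^{-K}/2$, by the Bretagnolle–Huber inequality. The claim follows. ■

For each necessity statement, we work along a subsequence on which the relevant $n\delta^{2k}$ is bounded.

**Theorems 1 and 2:** Write $Z=\{\mathbf c_1,\dots,\mathbf c_m\}$ and $\kappa=\kappa(Z)$. Consider the vectors $\nu$ satisfying $\sum_j\nu_jP(\mathbf c_j)=0$ whenever $\deg P<\kappa$. No coordinate vanishes identically on this space, since otherwise some polynomial of degree below $\kappa$ would isolate one point. We may thus choose $\nu$ with no zero coordinate and with $\sum_j|\nu_j|=1$.

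Both models have weights $|\nu_j|$ and slopes $\delta\mathbf c_j$. The first has intercepts $\operatorname{sign}\nu_j$ and error $\xi$. The second has zero intercepts and error $\xi+S$. Then $W(G,G')\ge1$, and the error densities are fixed, distinct, symmetric and log-concave. By Taylor's theorem,

$$EU^k-EU'^k=\tfrac12\sum_j\nu_j\{(1+\delta\mathbf x^\top\mathbf c_j)^k-(-1+\delta\mathbf x^\top\mathbf c_j)^k\}=O(C^k\delta^\kappa).$$

Lemma 4 proves necessity in Theorem 2. Taking the collinear pattern $\{0,\dots,m-1\}$ proves it in Theorem 1. ■

**Theorem 3:** If $m\le2r$, use the collinear example, in which the signs of $\nu_j$ alternate. In the second model, keep only the components with $\nu_j>0$ and double their weights. Every bundle now has at most $\lceil m/2\rceil\le r$ components. The $k$th moments differ by $-\sum_j\nu_j(-1+\delta x_1c_j)^k=O(C^k\delta^{m-1})$, and Lemma 4 applies.

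Now let $m\ge2r+1$. Let $I$ be Bernoulli$(1/2)$. Let $V=0$ if $I=0$, and let $V$ be uniform on $\{1,\dots,r\}$ if $I=1$. With $T_p$ Bernoulli$(p)$ and $K$ a constant, start from the law of

$$(I+T_p-p,\ K\delta V).$$

Obtain $G_p$ by replacing the conditional law of $V$ given $I+T_p=1$ by its Gaussian quadrature, the $r$-point distribution with the same first $2r-1$ moments.

The quadrature nodes avoid $\{0,\dots,r\}$. Otherwise a nonzero signed measure on at most $2r$ points would annihilate all polynomials of degree at most $2r-1$. Thus $G_p$ has $2r+1$ distinct slopes, in bundles of sizes $1$, $r$ and $r$. For large $K$, they are $\delta$-separated.

Compare $G_p$ with error $\xi+T_{p'}-p'$ against $G_{p'}$ with error $\xi+T_p-p$. The $k$th moments of both $U$ and $U'$ lie within $O(C^k\delta^{2r})$ of that of

$$I+(T_p-p)+(T_{p'}-p')+K\delta Vx_1.$$

Taking $p=1/3$ and $p'=1/2$ proves necessity, because the intercept variances differ.

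When $r=1$, the single node is $1-p$, and we may take $K=3$. The moment difference is then a polynomial in $(p,p',\delta)$ divisible by $(p-p')\delta^2$, and it is $O(C^k|p-p'|\delta^2)$. Take $p=1/3$ and $p'=p+\min(1,\eta/\delta^2)/6$. The intercept variances give $W\gtrsim|p-p'|$, and Lemma 4 gives the rate. ■

**Theorem 4:** At a distribution with $m$ distinct atoms and positive weights, the first $2m-1$ moments are smooth local coordinates, by the confluent Vandermonde determinant. There is therefore a smooth family of centered $m$-point variables $V_\tau$, $0\le\tau\le1$, with atoms at least one unit apart and weights bounded below, whose first $2m-2$ moments are constant and whose next moment increases by $c\tau$.

For (a), take error $\xi$, zero intercepts, and slopes $\rho V_0$ or $\rho V_\tau$, where

$$\rho=\max\{\delta,\eta^{1/(2m-1)}\},\qquad\tau=\eta/\rho^{2m-1}.$$

The moments differ by $O(C^k\tau\rho^{2m-1})=O(C^k\eta)$, while $W\gtrsim\tau\rho$. This is the stated rate.

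For (c), put $\rho=\min\{1,(\eta/\delta)^{1/(2m-2)}\}$, so that $\rho\ge\delta$. Compare coefficients $(\rho,\delta)V_0$ and error $\xi+\rho V_1$ with coefficients $(\rho,\delta)V_1$ and error $\xi+\rho V_0$. Then

$$U=(\rho+\delta x_1)V_0+\rho V_1,\qquad U'=\rho V_0+(\rho+\delta x_1)V_1.$$

Their moments agree through order $2m-2$. For larger $k$, both are within $C^k\delta\rho^{k-1}\le C^k\eta$ of $E(\rho V_0+\rho V_1)^k$. Since $W\gtrsim\rho$, Lemma 4 gives (c). ■

**Theorem 5:** Theorem 4 supplies the first, fourth and fifth regimes. For the other two, put $\tau=\min(1,\eta/\delta^2)$ and $L=\{\eta/(\tau\delta)\}^{1/3}$, so that $\delta\le L\le1$. Compare the following models:

- coefficients $(L,(1+\tau)\delta)S$ and error $\xi+(1+\tau)LS'$;
- coefficients $((1+\tau)L,\delta)S'$ and error $\xi+LS$.

All odd moments of $U$ and $U'$ vanish. The second moments differ by $(2\tau+\tau^2)\delta^2x^2=O(\eta)$. For $k\ge4$, the difference is homogeneous of degree $k$ in $(L,\delta)$ and vanishes when $\tau=0$ or $\delta=0$. It is therefore $O(C^k\tau\delta L^3)=O(C^k\eta)$. Finally,

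$$W\ge\tau L=\min\{(\eta/\delta)^{1/3},\ \eta\delta^{-5/3}\},$$

and Lemma 4 completes the proof. ■
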